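\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{Anchor-based Spectral Clustering\\ with an Optimal Number of Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AnchorNN algorithm applies spectral clustering to the $K$ nearest neighbor graph of $m$ random anchors. De Kergorlay and Higham proved that it is consistent for separated Lipschitz clusters in $\R^d$ when $K\geq C\log m$, where $C$ is unspecified and depends on the clusters. We determine the best constant that serves for all such clusters, in every dimension $d\geq2$. For densities continuous up to the boundary, the critical number of neighbors is $(1-1/d)\log_2m$. For measurable densities that oscillate locally by a factor $\rho$, it is $(1-1/d)\log m/\log(1+1/\rho)$. Any larger constant gives exact recovery with high probability. For any smaller constant there are Lipschitz clusters on which the algorithm breaks down. The recovery theorem also holds for clusters whose boundary is merely continuous, so that arbitrary cusps are allowed. The factor $1-1/d$ then becomes $s/d$, where $s$ is the upper box dimension of the boundary.
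\end{abstract}

\section{Introduction and Motivation}

Spectral clustering partitions a data set using the lowest eigenvectors of a graph Laplacian \cite{tutorial}. On large data sets, its cost can be reduced by working with a small set of anchor points \cite{LSC,KASP}. In \cite{dKH} de Kergorlay and Higham introduced one such method, AnchorNN, which builds a $K$ nearest neighbor ($K$NN) graph on $m$ randomly chosen anchors. Their main result, \cite[Theorem 4.2]{dKH}, concerns separated clusters with Lipschitz boundary and a $C^1$ density bounded above and below. It states that AnchorNN is consistent if $K=o(m)$ and $K\geq C\log m$, for some $C$ depending on the clusters and the dimension.

The clusters are unknown when $K$ is chosen. We therefore ask whether one constant serves for clusters of every shape and, if so, how small it can be.

Earlier sufficient conditions come from covering the clusters by small cells. In \cite{Brito} Brito, Ch\'avez, Quiroz and Yukich obtained the order $\log m$ for grid compatible domains. In \cite{MHL} Maier, Hein and von Luxburg treated clusters with smooth boundary. They allowed $K$ to range from about $4^{d+1}(q_{\max}/q_{\min})\log m$ up to a multiple of $m$, where $q$ is the density. Spectral convergence of $K$NN Laplacians on closed manifolds was proved by Calder and Garc\'ia Trillos \cite{CGT} when $K/\log m\to\infty$. Armstrong and Venkatraman \cite{AV} reach much sparser graphs, but they use a fixed connection radius and keep only the percolating component.

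More is known for uniform points in a square. Balister, Bollob\'as, Sarkar and Walters \cite{BBSW1,BBSW2} showed that the $K$NN graph becomes connected at $c\log m$ for a constant $c$ between $0.3043$ and $0.5139$. Walters \cite{Walters} lowered the upper bound to $0.4125$ and showed that the obstruction to connectivity lies away from the boundary of the square.

We show that the worst case over all Lipschitz clusters is governed by the boundary, and that it can be computed exactly. Theorem~\ref{thm:main} proves exact recovery with an explicit constant, under weaker assumptions on both the boundary and the density than those of \cite{dKH}. The constant is less than $q_{\max}/q_{\min}+1/2$ in every dimension. Theorem~\ref{thm:sharp} shows that it cannot be lowered in the setting of \cite{dKH}. To our knowledge, neither the optimal constant nor the existence of a constant independent of the Lipschitz geometry was known.

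\section{The AnchorNN Algorithm}

For a finite set $Y\subset\R^d$, the graph $G(Y,K)$ joins two points when at least one is among the $K$ nearest neighbors of the other. A point is not its own neighbor. The Laplacian is the degree matrix minus the adjacency matrix. It is positive semidefinite, and its kernel is spanned by the indicators of the connected components \cite[Proposition 2]{tutorial}.

Given data $X_n=\{x_1,\dots,x_n\}$ and integers $m\leq n$, $K$ and $k$, the algorithm of \cite{dKH} proceeds as follows.
\begin{enumerate}
\item Choose a uniformly random set $Y_m\subset X_n$ of $m$ anchors.
\item Compute orthonormal eigenvectors $u_1,\dots,u_k$ for the $k$ smallest eigenvalues of the Laplacian of $G(Y_m,K)$.
\item Split $Y_m$ into $k$ nonempty parts by minimizing the $k$-means objective for the points $(u_1(y),\dots,u_k(y))$, $y\in Y_m$.
\item Give each remaining data point the label of its nearest anchor.
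\end{enumerate}
Full spectral clustering is the case $m=n$, which all our results include.

\section{Consistency with an Optimal Constant}

\subsection{Setting for the Analysis}

Let $d\geq2$ and $k\geq2$. Let $\Omega=C_1\cup\dots\cup C_k$, where the clusters $C_i\subset\R^d$ are nonempty, bounded, open and connected, and lie at mutual distance at least $\delta>0$. We write $B(x,t)$ for an open ball and $v$ for Lebesgue measure, scaled so that $v(B(x,t))=t^d$. The data are i.i.d.\ with law $\nu=q\,dv$, where $q$ is measurable, vanishes outside $\Omega$, and satisfies
\[
0<q_{\min}:=\inf_\Omega q\leq q_{\max}:=\sup_\Omega q<\infty .
\]
We let $m\to\infty$ as $n\to\infty$. An event holds with high probability (w.h.p.) if its probability tends to one.

\begin{defn}
The set $\Omega$ has \textbf{continuous boundary} if, near each boundary point and in suitable orthonormal coordinates $z=(z',z_d)$, it coincides with $\{z_d>\varphi(z')\}$ for a continuous function $\varphi$. The boundary is \textbf{Lipschitz} if each $\varphi$ can be taken Lipschitz.
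\end{defn}

We always assume that the boundary is continuous. Three numbers enter our results. The first is the upper box dimension $s\in[d-1,d]$ of $\partial\Omega$, which equals $d-1$ in the Lipschitz case. It gives the bound
\begin{equation}\label{eq:layer}
\nu\{x:\dist(x,\partial\Omega)\leq t\}\leq t^{d-s+o(1)}\qquad(t\to0).
\end{equation}
The second is the local oscillation of the density,
\[
\rho:=\lim_{t\to0}\ \sup\{q(x)/q(y):x,y\in\Omega,\ |x-y|<t\}.
\]
We have $1\leq\rho\leq q_{\max}/q_{\min}$, and $\rho=1$ whenever $q$ extends continuously to $\overline\Omega$. The third is
\[
\kappa:=\min_i\inf_{x\in C_i}\nu\big(B(x,\dist(x,\Omega\setminus C_i))\big)>0 .
\]

\begin{defn}
AnchorNN achieves \textbf{exact recovery} if w.h.p., for every choice of eigenvectors in step 2, its output is the partition $\{C_i\cap X_n\}_{i\leq k}$.
\end{defn}

In \cite{dKH}, consistency means that almost surely, along a subsequence, the normalized empirical measures of the output clusters converge weakly to the normalized restrictions of $\nu$ to the parts of a partition of $\Omega$. Exact recovery implies this: choose a subsequence with summable failure probabilities, and apply the Borel--Cantelli lemma and the strong law of large numbers.

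\subsection{Main Results}

\begin{thm}[Consistency of AnchorNN]\label{thm:main}
Suppose that
\[
\liminf_{n\to\infty}\frac{K}{\log m}>c_*:=\frac{s}{d\log(1+1/\rho)}
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac Km<\kappa .
\]
Then w.h.p.\ the components of $G(Y_m,K)$ are the sets $C_i\cap Y_m$. Moreover, AnchorNN achieves exact recovery, and hence is consistent.
\end{thm}

This contains \cite[Theorems 4.1 and 4.2]{dKH}. The extension of the upper range to a multiple of $m$ is elementary and follows \cite{MHL}; the substance is the lower range. For example, $K=\lceil\log_2m\rceil$ suffices whenever $q$ is continuous on $\overline\Omega$ and $s<d$. This covers all H\"older boundaries in all dimensions.

The next result shows that $c_*$ is optimal for Lipschitz clusters.

\begin{thm}[Optimality of the constant]\label{thm:sharp}
Fix $d\geq2$, $k\geq2$ and $\rho\geq1$, and put
\[
c_0:=\frac{d-1}{d\log(1+1/\rho)} .
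\]
There is $c_1\in(0,c_0)$ with the following property. For every $c\in(c_1,c_0)$ there are Lipschitz clusters and a density $q\in C^\infty(\Omega)$, with local oscillation $\rho=q_{\max}/q_{\min}$, such that for $K=\lfloor c\log m\rfloor$:
\begin{enumerate}
\item[(i)] for some $b>0$, w.h.p.\ $G(Y_m,K)$ has at least $m^b$ components;
\item[(ii)] if $u_1,\dots,u_k$ form a uniformly random orthonormal family in the kernel of the Laplacian, then the fraction of the data in the smallest output cluster tends to $0$ in probability.
\end{enumerate}
If a continuous boundary with $s=d-1$ is allowed instead of a Lipschitz one, then a single example serves for all $c\in(c_1,c_0)$.
\end{thm}

In (ii) a positive fraction of the data is misclassified. Decreasing $K$ removes edges and enlarges the kernel. Hence for every smaller $K$, (i) persists and the eigenvectors in (ii) remain a valid choice in step 2. Together, the theorems show that $c_0$ is the infimum of the constants $C$ for which $C\log m\leq K=o(m)$ guarantees exact recovery for all Lipschitz clusters and all densities of local oscillation $\rho$. When $\rho=1$ the examples have uniform density, and $c_0\log m=(1-1/d)\log_2m$.

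The constant has a simple source. Near the boundary, $\Omega$ is preserved by upward translations. So the upper half of a small ball carries at least a fraction of about $1/(1+\rho)$ of its mass, and an anchor has no higher neighbor with probability at most about $(1+1/\rho)^{-K}$. This is set against the at most $m^{s/d+o(1)}$ anchors close to the boundary. Reflecting the neighbor ball of an extreme point is an idea from \cite{BBSW1}, and in the interior we adapt an isoperimetric argument from \cite{Walters}.

The main difficulty is that a path of ever higher neighbors may slide along the boundary without entering the bulk of the cluster. In a cusp, the neighbor radius may also vary over many scales along the path. We handle both problems by constructing a path that climbs a fixed height with vanishing horizontal drift.

\section{Summary}

The number of neighbors needed by AnchorNN can be chosen without knowing the shape of the clusters. For Lipschitz clusters we have identified the optimal coefficient of $\log m$ as a function of the dimension and the local oscillation of the density. The guarantee extends to continuous boundaries at the cost of a factor at most $d/(d-1)$. The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:comments} describes the limits of the results.

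\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp}}\label{app:proofs}

\subsection{Preliminary results}

A binomial variable $Z$ with mean $\mu$ satisfies the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\PP(Z\leq\mu/2)\leq e^{-\mu/8},\qquad \PP(Z\geq t)\leq(e\mu/t)^t\quad(t>0);
\end{equation}
see \cite[Lemma 1.1]{Penrose}. We also use the Brunn--Minkowski inequality: for a nonempty bounded Borel set $S$ and $t>0$,
\begin{equation}\label{eq:BM}
v\{x:\dist(x,S)<t\}\geq\big(v(S)^{1/d}+t\big)^d .
\end{equation}

The anchors are an i.i.d.\ sample of size $m$ from $\nu$, and almost surely their pairwise distances are distinct. In this subsection $K=(c+o(1))\log m$ for a fixed $c>0$, and components are those of $G(Y_m,K)$. Constants may depend on $\Omega$, $q$ and $c$, and $m$ is always large. Let $r(y)$ be the distance from an anchor $y$ to its $K$th nearest neighbor. Put
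\[
h:=(K/m)^{1/d},\qquad v_\Omega(E):=v(E\cap\Omega),
\]
and define the deterministic radius
\[
R(x):=\min\{t:v_\Omega(B(x,t))\geq h^d\}.
\]
The function $R$ is $1$-Lipschitz, and $R(x)\geq h$, with equality if $B(x,h)\subset\Omega$. By compactness, $R_{\max}:=\sup_\Omega R\to0$.

Since the boundary is continuous, $\overline\Omega$ is a finite union of compact sets $F_j$ for which there are unit vectors $e_j$ and a number $t_0>0$ satisfying
\begin{equation}\label{eq:segment}
z+te_j\in\Omega\quad\text{whenever }z\in\overline\Omega,\ \dist(z,F_j)\leq3t_0,\ 0<t\leq3t_0 .
\end{equation}
Indeed, near a boundary point we may use the last coordinate direction, and near an interior point any direction. Let $U_j:=\{z\in\Omega:\dist(z,F_j)\leq2t_0\}$. When working in $U_j$, we use fixed orthonormal coordinates $(z',z_d)$ with last direction $e_j$, and call $z_d$ the height. For $z\in U_j$, Borel sets $E\subset B(z,t_0)$ and $0\leq t\leq3t_0$, property \eqref{eq:segment} gives
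\begin{equation}\label{eq:mono}
v_\Omega(E+te_j)\geq v_\Omega(E),\qquad R(z+te_j)\leq R(z).
\end{equation}

\begin{lemma}\label{lem:radii}
There are constants $\Lambda,M\geq1$ such that w.h.p.:
\begin{enumerate}
\item[(a)] every anchor $y$ satisfies
\[
h^d/\Lambda\leq v_\Omega(B(y,r(y)))\leq\Lambda h^d,\qquad R(y)/M<r(y)<MR(y);
\]
\item[(b)] every ball of radius $Mh$ contained in $\Omega$ holds more than $K$ anchors;
\item[(c)] if $y$ is an anchor and $B(y,2Mh)\subset\Omega$, then every edge at $y$ is shorter than $Mh$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $y$, the number of other anchors in a ball about $y$ of $\nu$-measure $\lambda K/m$ is binomial with mean $(1+o(1))\lambda K$. Apply \eqref{eq:chernoff} with a small and a large constant $\lambda$, and take a union bound over the anchors. This gives the first part of (a).

Let $l>\Lambda$ be an integer. For small $t$, the ball $B(y,2lt)$ contains $l$ disjoint upward translates of $B(y,t)$. By \eqref{eq:mono},
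\[
v_\Omega(B(y,2lt))\geq l\,v_\Omega(B(y,t)).
\]
Taking $t=R(y)$ and $t=R(y)/(2l)$ gives the second part of (a) for any $M\geq2l$.

Tile $\R^d$ by cubes of diameter $Mh/2$. Each ball in (b) contains one of the $O(m)$ tiles lying in $\Omega$. So (b) follows from \eqref{eq:chernoff} if $M$ is large enough.

For an edge $yy'$, one of the balls $B(y,|y-y'|)$ and $B(y',|y-y'|)$ holds at most $K$ anchors. If $|y-y'|\geq Mh$, each of them contains a ball of radius $Mh$ lying in $B(y,2Mh)$. Thus (b) implies (c).
\end{proof}

A \emph{grid} will mean a partition of $\R^d$ into half-open dyadic cubes, with a common side length in $[1/m,1]$, in one of our finitely many coordinate systems. There are $O(\log m)$ grids. A cube $Q$ is \emph{$\eps$-heavy} if $v_\Omega(Q)\geq\eps h^d$, and \emph{empty} if it holds no anchor.

\begin{lemma}\label{lem:cubes}
(a) For each $\alpha>0$ there is $\eps>0$ such that w.h.p.\ every grid cube holding at least $\alpha K$ anchors is $\eps$-heavy.

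(b) For each $\eps>0$ there is an integer $N$ such that w.h.p.\ the following holds in every grid. If the cubes have diameter $\xi$, there are no $N$ empty $\eps$-heavy cubes within distance $\xi\log^3m$ of one another.
\end{lemma}

\begin{proof}
Only $O(m^d)$ grid cubes meet $\Omega$. By \eqref{eq:chernoff}, part (a) fails with probability $O(m^d)(eq_{\max}\eps/\alpha)^{\alpha K}$, which tends to $0$ if $\eps$ is small.

A grid has $O(m)$ cubes that are $\eps$-heavy. For fixed $N$ there are therefore at most $m^{1+o(1)}$ candidate families in (b). Each is empty with probability at most $\exp(-Nq_{\min}\eps K)$, so it suffices that $Nq_{\min}\eps c>1$.
\end{proof}

We next treat the interior of $\Omega$. Set
\[
\theta:=(1-2^{-d})^{-1/(2d)},\qquad\beta:=(1+\theta)^d-1,\qquad c_1:=\frac1{\log(1+\beta/\rho)} .
\]
Then $1<\theta<2$ and $\beta>3$. Since $(1+1/\rho)^2\leq1+3/\rho$, we have
\begin{equation}\label{eq:order}
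c_1<\frac1{2\log(1+1/\rho)}\leq c_0\leq c_* .
\end{equation}

\begin{lemma}\label{lem:interior}
Let $c>c_1$. For each $L\geq1$ there is $L'\geq L$ such that w.h.p., for all $x$ with $B(x,L'h)\subset\Omega$, the anchors in $B(x,Lh)$ lie in a single component.
\end{lemma}

\begin{proof}
Take a grid with cube diameter in $(h/(4M),h/(2M)]$. Its cubes contained in $\Omega$ are $\eps$-heavy for a constant $\eps$. Let $N$ be given by Lemma~\ref{lem:cubes}(b), and put $L_1:=L+2NM$ and $L':=4L_1$. We work on the events of Lemmas~\ref{lem:radii} and~\ref{lem:cubes}(b), and suppose that $B(x,L'h)\subset\Omega$.

Each cube meets at most one of the $N$ shells
\[
\{w:(L+2iM)h\leq|w-x|\leq(L+(2i+1)M)h\},\qquad0\leq i<N .
\]
Hence some shell meets no empty cube. Among the cubes meeting this shell, anchors in equal or touching cubes are within distance $h/M$, so they are adjacent by Lemma~\ref{lem:radii}(a). The shell is connected because $d\geq2$. Its anchors therefore lie in one component. By Lemma~\ref{lem:radii}(c), any path from $B(x,Lh)$ to the complement of $B(x,L_1h)$ has a vertex in this shell.

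It remains to exclude components $\mathcal C\subset B(x,L_1h)$. Here we adapt the proof of \cite[Lemma 7]{Walters}. By Lemma~\ref{lem:radii}(b), $\mathcal C\neq Y_m$. Choose $y\in\mathcal C$ and $y'\in Y_m\setminus\mathcal C$ at minimal distance $\sigma$. Then $\sigma>r(y)>h/M$. The $K$ nearest neighbors of $y$ belong to $\mathcal C$, so they lie in $B(y,\sigma)\setminus B(y',\sigma)$.

Tile $\R^d$ by cubes of diameter $\tau h$, for a small constant $\tau\leq1$. Let $S$ be the union of the tiles meeting $\mathcal C$. Let $S'\subset S$ be the union of those holding one of the $K$ nearest neighbors of $y$, and put $t:=v(S')^{1/d}$. Since $B(y,\sigma)\cap B(y',\sigma)$ contains a ball of radius $\sigma/2$,
\[
t^d\leq(\sigma+\tau h)^d-(\sigma/2-\tau h)^d .
\]
As $h/\sigma<M$ and $\theta^d(1-2^{-d})<1$, we can fix $\tau$ so that this forces $\theta t\leq\sigma-\tau h$. Consider
\[
V:=\{w:\dist(w,S)<\theta t\}\setminus S .
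\]
Its points lie outside $\mathcal C$ and at distance less than $\sigma$ from $\mathcal C$, so $V$ holds no anchor. Also $S\cup V\subset B(x,3(L_1+1)h)\subset\Omega$. By \eqref{eq:BM} and $v(S)\geq t^d$,
\[
v(V)\geq(v(S)^{1/d}+\theta t)^d-v(S)\geq\beta\,v(S').
\]
Hence $\nu(V)\geq(\beta/\rho-o(1))\nu(S')$.

As $x$ varies there are $O(m)$ possible pairs $(S,S')$, and each determines $V$. Fix a pair and condition on the number of anchors in $S'\cup V$. The probability that $S'$ holds at least $K$ anchors and $V$ holds none is then seen to be at most $(\nu(S')/\nu(S'\cup V))^K$. The union bound is $m^{1-c/c_1+o(1)}$, which tends to $0$.
\end{proof}

Let $L_0$ be the value of $L'$ for $L=3M$, and put $\Omega_m:=\{x:B(x,L_0h)\subset\Omega\}$.

\begin{corollary}\label{cor:core}
Let $c>c_1$. W.h.p., for every connected set $\Gamma\subset\Omega_m$, the anchors in $\Gamma$ lie in a single component.
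\end{corollary}

\begin{proof}
Assign to $x\in\Gamma$ the component containing the anchors of $B(x,3Mh)$. The ball $B(x,Mh)$ holds an anchor, so this assignment is well defined and locally constant. It is therefore constant on $\Gamma$.
\end{proof}

We now show that every anchor is connected to many nearby anchors that are either substantially higher, or no lower and of much smaller radius. This is the only place where the precise value of $c_*$ is needed.

\begin{lemma}\label{lem:step}
Let $c>c_*$. There are $a,\alpha\in(0,1)$ such that w.h.p., for every $j$ and every anchor $z\in U_j$, the component of $z$ has at least $\alpha K$ anchors in $A(z)\cap B(z,3MR(z))$, where
\[
A(z):=\{w:w_d\geq z_d+aR(z)\}\cup\{w:w_d\geq z_d,\ R(w)\leq R(z)/2\}.
\]
\end{lemma}

\begin{proof}
If $z\in\Omega_m$, then $R(z)=h$. The ball $B(z+2Mhe_j,Mh)$ lies in $A(z)\cap B(z,3Mh)$ and holds more than $K$ anchors. These are in the component of $z$ by \eqref{eq:order} and Lemma~\ref{lem:interior}.

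For the other anchors, use $c>c_*$ to choose $0<p<1/(1+\rho)$ and $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:gamma}
\gamma:=\log\frac{\alpha^\alpha}{1-p+p\alpha}\quad\text{satisfies}\quad c\gamma>\frac sd .
\end{equation}
Condition on the position $z\in U_j$ of a given anchor and on $r(z)$, and suppose that they satisfy the inequalities in Lemma~\ref{lem:radii}(a). Write $R=R(z)$ and $B=B(z,r(z))$. We claim that, for a sufficiently small constant $a$,
\begin{equation}\label{eq:fraction}
\nu(A(z)\cap B)\geq p\,\nu(B).
\end{equation}

By \eqref{eq:segment}, reflection in the hyperplane $\{w_d=z_d\}$ maps the lower half of $B\cap\Omega$ into the upper half. The diameter of $B$ is at most $2MR_{\max}=o(1)$. The upper half thus has $\nu$-measure at least $(1/(1+\rho)-o(1))\nu(B)$, uniformly in $z$. The part of it outside $A(z)$ is
\[
E:=\{w\in B\cap\Omega:0\leq w_d-z_d<aR,\ R(w)>R/2\}.
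\]
Cover $E$ by at most $(8M+1)^d$ balls $B(w,R/4)$ with $w\in E$. Translate $E\cap B(w,R/4)$ by $laRe_j$ for each integer $0\leq l<1/(4a)$. These translates are disjoint, and they lie in $\Omega\cap B(w,R/2)$ by \eqref{eq:segment}. That set has volume less than $h^d$, because $R(w)>R/2$. It follows that
\[
v(E)\leq4a(8M+1)^dh^d .
\]
Since $\nu(B)\geq q_{\min}h^d/\Lambda$, the claim \eqref{eq:fraction} holds for small $a$.

Under our conditioning, the $K-1$ other anchors in $B$ are i.i.d.\ with law $\nu(\,\cdot\mid B)$. Let $Z$ of them lie in $A(z)$. Markov's inequality for $\alpha^Z$ gives
\[
\PP(Z<\alpha K\mid z,r(z))\leq\alpha^{-\alpha K}(1-p+p\alpha)^{K-1}=m^{-c\gamma+o(1)} .
\]
By \eqref{eq:layer}, the expected number of anchors outside $\Omega_m$ is at most $m^{s/d+o(1)}$. A union bound and \eqref{eq:gamma} complete the proof.
\end{proof}

Repeating these steps could produce a nearly horizontal path. We prevent this by following each step with a vertical climb through a column of cubes.

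\begin{lemma}\label{lem:climb}
Let $c>c_*$. W.h.p., for every $j$ and every anchor $z_0\in F_j$, the component of $z_0$ contains an anchor within distance $O(R_{\max}+1/\log m)$ of $z_0+t_0e_j$. The implied constant does not depend on $z_0$.
\end{lemma}

\begin{proof}
Put $\eta:=a/(4M)$. To an anchor $z\in U_j$ associate the grid, in the coordinates of $U_j$, whose cube diameter lies in $(\eta R(z)/2,\eta R(z)]$. A bounded number of its cubes meet $B(z,3MR(z))$. So one of them, $Q_0$, holds at least a constant multiple of $K$ of the anchors supplied by Lemma~\ref{lem:step}. By Lemma~\ref{lem:cubes}(a), $Q_0$ is $\eps$-heavy for a constant $\eps$. Let $N$ correspond to this $\eps$ in Lemma~\ref{lem:cubes}(b). On the events of the preceding lemmas, the rest of the proof is deterministic. We measure coordinates from $z_0$.

\medskip\noindent\emph{One move.}
Let $z$ be an anchor with $|z'|\leq t_0$ and $0\leq z_d<t_0$, so that $z\in U_j$. Write $R=R(z)$. Let $w_0\in Q_0$ be one of the anchors supplied by Lemma~\ref{lem:step}, and let $Q_1,Q_2,\dots$ be the cubes stacked above $Q_0$. Having reached an anchor $w_l\in Q_l$, we test the following conditions in order and stop if one holds.
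\begin{itemize}
\item If $w_l$ has height at least $t_0$, the move is \emph{final}.
\item If $R(w_l)\leq R/2$, the move is \emph{shrinking}.
\item If $Q_{l+1}$ is empty, the move is \emph{blocked}.
\end{itemize}
Otherwise we pick an anchor $w_{l+1}\in Q_{l+1}$. It is adjacent to $w_l$, since
\[
|w_{l+1}-w_l|\leq2\eta R\leq R/(2M)<R(w_l)/M<r(w_l).
\]
The anchor $z^+$ at which we stop lies in the component of $z$, and
\begin{equation}\label{eq:move}
|(z^+)'-z'|\leq4MR,\qquad z^+_d\geq z_d,\qquad R(z^+)\leq5MR .
\end{equation}
The last bound follows from the first two, \eqref{eq:mono} and the Lipschitz property of $R(\cdot)$. In a blocked move $R(w_0)>R/2$, so the definition of $A(z)$ gives $z^+_d\geq z_d+aR$. Moreover, the empty cube that blocks the move is $\eps$-heavy by \eqref{eq:mono}.

\medskip\noindent\emph{Iteration.}
Set $z_{i+1}:=z_i^+$, until a final move occurs or $|z_{i+1}'|>t_0$. This process ends, because each blocked move gains height at least $ah$, and the bound $R(\cdot)\geq h$ limits the length of a run of shrinking moves. Number the moves $0,\dots,I$. Let $R_i:=R(z_i)$ and let $H_i$ be the height of $z_i$. For $l<I$,
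\[
R_{l+1}\leq\tfrac12R_l+5MR_l\,\1(\text{move $l$ is blocked}).
\]
Summing, we obtain for $0\leq i\leq i'\leq I$
\begin{equation}\label{eq:sum}
\sum_{l=i}^{i'}R_l\ \leq\ 2R_i+10M\sum_{\substack{i\leq l<i'\\ l\text{ blocked}}}R_l\ \leq\ 2R_i+\frac{10M}{a}(H_{i'}-H_i).
\end{equation}

\medskip\noindent\emph{Blocked moves are rare.}
Consider the blocked moves that use a given grid, with cube diameter $\xi$. They have $\xi/\eta\leq R_i<2\xi/\eta$. Each gains height at least $a\xi/\eta>\xi$, and heights never decrease. They are therefore blocked by distinct cubes.

Suppose that $N$ of them, $i_1<\dots<i_N$, satisfy $H_{i_N+1}-H_{i_1}\leq\xi\log^2m$. By \eqref{eq:move} and \eqref{eq:sum}, their blocking cubes lie within distance $O(\xi\log^2m)$ of one another. This contradicts Lemma~\ref{lem:cubes}(b).

Now divide these moves into consecutive groups of $N$. Every complete group spans a height interval longer than $\xi\log^2m$. These intervals lie in $[0,t_0]$ and have disjoint interiors. So the given grid has at most $N(1+t_0/(\xi\log^2m))$ blocked moves, and their radii $R_i$ sum to $O(\xi+1/\log^2m)$. The possible values of $\xi$ form a geometric progression with $O(\log m)$ terms, all at most $R_{\max}$. Hence
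\[
\sum_{l\text{ blocked}}R_l=O(R_{\max}+1/\log m).
\]
By \eqref{eq:move} and the first inequality in \eqref{eq:sum}, the same bound holds for $|z_{I+1}'|$. In particular $|z_{I+1}'|\leq t_0$, so the last move is final. Its endpoint has height between $t_0$ and $t_0+3MR_{\max}$, which proves the lemma.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $c>c_*$ such that $K_0:=\lceil c\log m\rceil\leq K$ for large $n$. By \eqref{eq:segment}, the compact set $\bigcup_j(F_j+t_0e_j)$ lies in $\Omega$, so it has a compact neighborhood in $\Omega$. The part of this neighborhood in $C_i$ is contained in a compact connected set $\Gamma_i\subset C_i$. For large $m$ we have $\Gamma_i\subset\Omega_m$.

By Lemma~\ref{lem:climb}, w.h.p.\ every component of $G(Y_m,K_0)$ meets some $\Gamma_i$. By Corollary~\ref{cor:core}, w.h.p.\ each $\Gamma_i$ meets at most one component. Hence $G(Y_m,K_0)$ has at most $k$ components, and so does its supergraph $G(Y_m,K)$.

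If an anchor $y\in C_i$ has one of its $K$ nearest neighbors outside $C_i$, then $B(y,\dist(y,\Omega\setminus C_i))$ holds fewer than $K$ other anchors. This ball has $\nu$-measure at least $\kappa$, and $\limsup K/m<\kappa$. By Hoeffding's inequality and a union bound, w.h.p.\ no such anchor exists. Also, w.h.p.\ each $C_i$ holds an anchor. The components are therefore exactly the sets $C_i\cap Y_m$.

It follows that $u_1,\dots,u_k$ form a basis of the span of the indicators of these sets. The embedding in step 3 is constant on each $C_i\cap Y_m$ and takes $k$ distinct values. Thus $\{C_i\cap Y_m\}_{i\leq k}$ is the only partition with zero $k$-means cost.

Finally, cover $\overline\Omega$ by finitely many balls of radius $\delta/3$ with centers in $\Omega$. W.h.p.\ each holds an anchor. The nearest anchor to any point of $\Omega$ is then closer than $\delta$, so it belongs to the same cluster. Step 4 labels every data point correctly.
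\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use the constant $c_1$ of \eqref{eq:order}. The example is a box with many narrow pits of many sizes, each of which can trap $K+1$ anchors at its bottom.

\medskip\noindent\emph{A single pit.}
For $0<\eps\leq1/2$, let $\psi_\eps:\R^{d-1}\to\R$ equal $2+\eps$ for $|x'|\leq\eps/2$, vanish for $|x'|\geq(1+\eps)\eps/2$, and be affine in $|x'|$ in between. Define the \emph{pit} and its \emph{chamber} by
\begin{align*}
P_\eps&:=\{-\psi_\eps(x')<x_d\leq0\},\\
S_\eps&:=\{|x'|<\eps/2,\ -2-\eps<x_d<-1-\eps\}.
\end{align*}
The chamber has diameter less than $1+\eps$, and its volume is a constant times $\eps^{d-1}$. Choose $\chi\in C_c^\infty(S_\eps)$ with $0\leq\chi\leq1$, $\max\chi=1$ and $\int\chi\,dv\geq(1-\eps)v(S_\eps)$. Put $g_\eps:=1+(\rho-1)\chi$. As $\eps\to0$ we have $v(P_\eps)\sim2v(S_\eps)$, and so
\begin{equation}\label{eq:pit}
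\int_{P_\eps}g_\eps\,dv\sim(1+\rho)v(S_\eps),\qquad
p_\eps:=\frac{\int_{S_\eps}g_\eps\,dv}{\int_{P_\eps}g_\eps\,dv}\to\frac{\rho}{1+\rho}.
\end{equation}

\medskip\noindent\emph{The clusters.}
Let $\ell_j:=e^{-\sqrt j}$. For the Lipschitz example take $\eps_j:=\eps$, a small constant depending on $c$, $d$ and $\rho$. For the single example take $\eps_j:=1/j$. For each large $j$, pack $\ell_j^{-(d-1)+o(1)}$ disjoint $(d-1)$-dimensional balls of radius $5\ell_j$ into the strip
\[
\big(1/(j+1),1/j\big)\times(0,1)^{d-2}.
\]
Below the center of each ball attach a translate of $\ell_jP_{\eps_j}$, called a pit of generation $j$. Let $C_1$ be the union of all the pits and the box $(-1,2)^{d-1}\times(0,1)$. Let $C_2,\dots,C_k$ be distant translates of this box. Take $q$ proportional to the function that equals $1$ on the boxes and the rescaled $g_{\eps_j}$ on each pit. The pits accumulate only on $\partial\Omega$, so $q\in C^\infty(\Omega)$. Both its local oscillation and $q_{\max}/q_{\min}$ equal $\rho$.

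The floor of $C_1$ is the graph of a continuous function. When $\eps_j$ is constant this function is Lipschitz, and $\Omega$ has Lipschitz boundary. When $\eps_j=1/j$, removing the pits with $\ell_j<t$ changes the function by at most $3t$, and leaves one with Lipschitz constant $O(\log^4(1/t))$. The graph is thus covered by $t^{-(d-1)+o(1)}$ cubes of side $t$. So $s=d-1$ in both cases.

\medskip\noindent\emph{Proof of (i).}
Let $\mu_j$ be the $\nu$-measure of a pit of generation $j$. In both cases $\mu_{j+1}/\mu_j\to1$ and $\mu_j=\ell_j^{d+o(1)}$. Let $j$ be the largest index with $m\mu_j\geq K$. Then $m\mu_j\sim K$ and $\ell:=\ell_j=m^{-1/d+o(1)}$. Call a pit of this generation a \emph{trap} if it holds exactly $K+1$ anchors, all in its chamber.

Replace the anchors temporarily by a Poisson process of intensity $m\nu$. The pits of generation $j$ are then traps independently, each with probability
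\[
e^{-m\mu_j}\frac{(m\mu_j)^{K+1}}{(K+1)!}\,p_{\eps_j}^{K+1}=m^{-c\log(1/p_{\eps_j})+o(1)},
\]
by Stirling's formula. There are $m^{1-1/d+o(1)}$ such pits. By \eqref{eq:pit} and $c<c_0$, the mean number of traps exceeds $2m^b$ for some $b\in(0,1/d)$, provided $\eps$ is small enough in the Lipschitz case. By \eqref{eq:chernoff}, the probability of fewer than $m^b$ traps is at most $\exp(-m^b/4)$. The process has exactly $m$ points with probability of order $m^{-1/2}$. Conditioning on this event shows that $Y_m$ also has at least $m^b$ traps w.h.p.

A ball of radius $\ell/2$ centered in one of the closed boxes holds on average at least
\[
mq_{\min}4^{-d}\ell^d\geq\frac{K}{4^d\rho\,v(P_{\eps_j})}
\]
anchors. Since $v(P_\eps)\to0$ as $\eps\to0$, this can be made an arbitrarily large multiple of $K$. Apply \eqref{eq:chernoff} to an $\ell/2$-net of the boxes. W.h.p.\ every ball of radius $\ell$ centered in a closed box holds more than $K$ anchors. Consequently $r(y)<\ell$ for anchors in a box, and $r(y)<3\ell_i+\ell$ for anchors in a pit of generation $i$.

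The chamber of a trap is at distance at least $(1+\eps_j)\ell$ from the boxes, and at least $4(\ell_i+\ell)$ from any other pit of generation $i$. So no outside anchor has one of its $K$ nearest neighbors in the chamber. The chamber has diameter less than $(1+\eps_j)\ell$, so each of its $K+1$ anchors has the other $K$ as its nearest neighbors. Every trap therefore gives a component, which proves (i).

\medskip\noindent\emph{Proof of (ii).}
Each set $C_i\cap\Omega_m$ is connected. For $i\geq2$ it is convex. For $i=1$, its part at height at least $1/2$ is convex, and any lower point can be moved vertically into that part without leaving $\Omega_m$. By Corollary~\ref{cor:core}, \eqref{eq:layer} and Markov's inequality, w.h.p.\ at most $m^{1-b}$ anchors lie outside the $k$ largest components.

Condition on anchors satisfying this and (i). Let the components be $\mathcal C_1,\dots,\mathcal C_T$, where $T\geq m^b$. Each $u_l$ has the form $\sum_i\zeta_i|\mathcal C_i|^{-1/2}\1_{\mathcal C_i}$, with $\zeta$ uniform on the unit sphere of $\R^T$. Applying the Cauchy--Schwarz inequality separately to the $k$ largest components and to the rest gives
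\[
\mathbb E\|u_l\|_1\leq T^{-1/2}\sum_i|\mathcal C_i|^{1/2}\leq\sqrt{km/T}+\sqrt{m^{1-b}} .
\]
Hence w.h.p.\ $\|u_l\|_1^2\leq m^{1-b/2}$ for all $l\leq k$.

The $k$-means cost of a partition $\pi$ of $Y_m$ is $k-J(\pi)$, where
\begin{equation}\label{eq:J}
J(\pi):=\sum_{l=1}^k\sum_{A\in\pi}\frac{\langle u_l,\1_A\rangle^2}{|A|}\leq\frac{k\,m^{1-b/2}}{\min_{A\in\pi}|A|}.
\end{equation}
We now bound $\max_\pi J(\pi)$ from below. Changing sign if necessary, assume that the positive entries $a_1\geq a_2\geq\cdots$ of $u_1$ satisfy $\sum_ia_i^2\geq1/2$. Then $ia_i^2\geq1/(2+2\log m)$ for some $i$. Let $E$ consist of the anchors carrying the $i$ largest entries. Since $k\geq2$, there is a partition $\pi$ into $k$ parts for which $E$ is a union of parts. It satisfies
\[
J(\pi)\geq\frac{\langle u_1,\1_E\rangle^2}{|E|}\geq ia_i^2\geq\frac1{2+2\log m}.
\]
By \eqref{eq:J}, any optimal partition has a part $A$ with $|A|\leq m^{1-b/2+o(1)}$.

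By Lemma~\ref{lem:radii}(b), a point of $\Omega$ whose nearest anchor is in $A$ lies within $Mh$ of $A$ or of $\partial\Omega$. Such points form a set of $\nu$-measure at most $q_{\max}M^dh^d|A|+o(1)=o(1)$. The $n-m$ remaining data points are i.i.d.\ and independent of the anchors and eigenvectors. So the fraction of the data that receives the label of $A$ tends to $0$ in probability.
\end{proof}

\section{Further comments on optimality}\label{app:comments}

The constant $c_0$ is optimal as a guarantee over a class of clusters, and an individual domain may need fewer neighbors. For $d=2$ and $\rho=1$ we have $c_0=0.7213\ldots$, whereas $0.4125$ suffices for a uniform square \cite{Walters}. We do not improve the bounds for the square. For the single example in Theorem~\ref{thm:sharp}, however, our two theorems locate the threshold exactly at $(c_0+o(1))\log m$.

When $s>d-1$ we do not know whether $c_*$ is optimal. We also make no claim when $K/\log m$ tends to the critical constant itself.

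\end{document}
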